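\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,xspace}

\newcommand{\halchiq}{\textit{Horn-}\ensuremath{\mathcal{ALCHIQ}}\xspace}
\newcommand{\hsriq}{\textit{Horn-}\ensuremath{\mathcal{SRIQ}}\xspace}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HM}{\mathfrak{H}_{\M}}
\newcommand{\RM}{\mathfrak{R}_{\M}}
\newcommand{\Blk}{\mathit{Blk}}
\newcommand{\New}{\mathit{New}}
\newcommand{\Full}{\mathit{Full}}
\newcommand{\Sink}{\mathit{Sink}}
\newcommand{\Ready}{\mathit{Ready}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Go}{\mathit{Go}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\lft}[1]{\overleftarrow{#1}}
\newcommand{\rgt}[1]{\overrightarrow{#1}}

\begin{document}

\title{Order-Independent Termination of the Restricted Chase over \halchiq Ontologies Is Undecidable}
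\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Acyclicity notions give sufficient conditions for the chase to terminate over a Horn Description Logic TBox. We show that they cannot be replaced by an exact test. It is undecidable whether all fair restricted chase sequences of a \halchiq TBox, with equality handled by merging terms, are finite on all ABoxes. This remains true if Datalog and equality axioms have priority over existential axioms, as long as the order of the existential steps is left free. If merges may be postponed, then termination on a given ABox is $\Pi^1_1$-complete for a fixed TBox, and thus as hard as for arbitrary existential rules. Both results carry over to guarded rules with unary and binary predicates, at most two head atoms, and two unary keys.
\end{abstract}

\section{Introduction}

Conjunctive queries over a Horn Description Logic (DL) ontology can be answered by materializing a universal model with the \emph{chase}, provided that the chase stops. Much work has therefore gone into \emph{acyclicity notions}, which guarantee this for all ABoxes \cite{CG13}. Carral, Feier and Hitzler \cite{CFH16} took this approach to the \emph{restricted} chase, which creates a term only if no suitable one is present. Their hierarchy RCA$_n$ for \hsriq relies on two design choices: equal terms are merged, and existential axioms are applied last. Related conditions were later found for rules with disjunction \cite{CDK17} and with equality \cite{CU20}. All of them are only sufficient. Since these DLs are decidable and have forest-shaped models, it is natural to hope for a condition that is also necessary.

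We prove that no decidable condition captures termination under all fair orders of rule application. This holds already for \halchiq, which has neither transitivity nor role chains, and for which query answering is in \textsc{ExpTime} \cite{EGOS08}. From a deterministic two-counter machine we compute a TBox with two properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item If the machine does not halt, then every fair restricted chase sequence is finite, on every ABox and without any assumption on priorities.
\item If the machine halts, then some ABox with one fact has an infinite fair sequence in which Datalog and equality axioms always have priority.
\end{itemize}
Consequently, every recursively enumerable family of acyclicity notions that is sound for the prioritized sequences misses a TBox that terminates under all fair orders. We also construct a fixed TBox for which termination on a given ABox is $\Pi^1_1$-complete when merges may be postponed (Theorem~\ref{thm:pi}).

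For arbitrary existential rules, chase termination is undecidable \cite{DNR08,GM14}, and termination of all fair restricted sequences is $\Pi^1_1$-complete \cite{CGLT25}. These reductions use unguarded rules. For guarded rules without equality, the known results are positive. Termination on all instances is decidable for the oblivious and semi-oblivious chase \cite{CGP15}. For the restricted chase, it is decidable for single-head linear rules \cite{LMTU19}, single-head guarded rules \cite{GMP20}, and linear rules with arbitrary heads \cite{GLMO25}. Larroque and Mani\`ere \cite{LM26} recently showed that decidable query answering does not imply decidable termination, using a class of unguarded rule sets designed for that purpose. We show that the same happens in a standard ontology language, and for guarded rules with two-atom heads as soon as unary keys are allowed.

The instances in our simulation are trees, and each of their nodes changes its label a bounded number of times. The computational power comes from merging. A fresh null can create a child and then be merged with an old node, which leaves a fresh null attached to that node. By repeating this, the chase can walk up and down a branch as often as it likes. Moreover, an existential axiom can fire at the fresh null only if the old node does not already satisfy it, so the walk can test for the absence of a fact. This gives a machine with a non-erasing tape, in the spirit of Wang \cite{Wang57}. We borrow two further ideas. Our sinks are a local form of the ``well of positivity'' \cite{GM14}, and we use fairness to stop a computation as the ``emergency brakes'' of \cite{KMR19,CGLT25} do.

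Sections~\ref{sec:prelim} and~\ref{sec:chase} fix the logic and the chase. Section~\ref{sec:automata} introduces automata that can detect the one kind of error the chase is able to make. Section~\ref{sec:tbox} translates these automata into TBoxes. Section~\ref{sec:main} proves the theorems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Description Logics}

We use the normal form of \cite{CFH16} without role chains. A \halchiq \emph{TBox} is a finite set of
\begin{itemize}
\item \emph{Datalog axioms} $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$, \ $A\sqsubseteq\forall R.B$, \ $S\sqsubseteq R$ and $S^-\sqsubseteq R$,
\item \emph{equality axioms} $A\sqsubseteq{\leq}1\,R.B$, and
\item \emph{existential axioms} $A\sqsubseteq\exists R.B$, where $B$ is called the \emph{filler}.
\end{itemize}
Here $A_{(i)},B$ are concept names and $R,S$ are role names. Axioms are read as first-order rules in the usual way, and $\top$ is always true. An \emph{ABox} is a finite set of facts $A(a)$ and $R(a,b)$ over \emph{individuals}. We do not make the unique name assumption.

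For readability we also write conjunctions on the right, inverse roles, and conjuncts $\exists R.A$ on the left. These are abbreviations. An inclusion $S\sqsubseteq R^-$ means $S^-\sqsubseteq R$. A conjunct $\exists R.A$ stands for a fresh concept name $E$ with the axiom $A\sqsubseteq\forall R^-.E$. An inverse $R^-$ under a quantifier stands for a fresh role name $\bar R$ with the axiom $R^-\sqsubseteq\bar R$. Thus a fresh name is derived only where the expression it stands for holds. An ABox may still assert fresh names about its individuals, and our proofs allow for this.

\subsubsection{Counter Machines}

A \emph{two-counter machine} has finitely many locations. At each location it either increments a counter, or tests a counter for zero and decrements it if it is positive, or chooses between two successor locations, or halts. It is \emph{deterministic} if it has no choices. Whether a deterministic machine halts from counter values $(0,0)$ is undecidable \cite{Minsky67}.

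A computation is \emph{recurring} if it visits a distinguished location infinitely often. Whether a given machine has a recurring computation is $\Sigma^1_1$-hard \cite{AH94}. Passing to a universal machine \cite{Minsky67}, we obtain a single machine $\mathcal U$ for which the set of all $n$ such that $\mathcal U$ has a recurring computation from $(n,0)$ is $\Sigma^1_1$-hard.

\section{The Chase Algorithm}\label{sec:chase}

We use the standard restricted chase with equality \cite{FKMP05,CU20}. Instead of renaming terms, we keep merged terms together in a class.

\begin{definition}
An \emph{instance} consists of a finite set of terms (individuals and nulls), a partition of this set into \emph{classes}, and a set of facts over the classes. We write $[t]$ for the class of $t$, and $t\sim u$ if $[t]=[u]$. A \emph{step} takes a match of the body of an axiom whose head is not satisfied. For a Datalog axiom, it adds the missing fact. For an equality axiom, it \emph{merges} the two classes. For an axiom $A\sqsubseteq\exists R.B$ matched at a class $C$, it creates a null $u$, a \emph{child} of $C$, and adds $R(C,[u])$ and $B([u])$.
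\end{definition}

In the last case we say that the axiom \emph{fires} at $C$. It is \emph{blocked} at $C$ if $C$ has an $R$-successor that carries $B$.

\begin{definition}
A \emph{derivation} is a finite or infinite sequence of steps that starts from an ABox with singleton classes. It is a \emph{chase sequence} if it is fair, that is, if the head of every match that arises is eventually satisfied. It is \emph{Datalog-first} if it merges and fires only when no Datalog step is possible. It is \emph{prioritized} if it fires only when no Datalog step and no merge is possible.
\end{definition}

Facts, matches and blocked axioms persist when classes grow. Hence an existential axiom fires at most once at the classes that contain a given term. Datalog steps and merges alone always terminate, with a result that does not depend on their order. So an infinite derivation creates infinitely many nulls, and the relative priority of Datalog steps and merges in a prioritized sequence is immaterial.

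Prioritized sequences follow the priorities of \cite{CFH16}. That paper goes on to fix a single sequence over Skolem terms, in which all applicable existential axioms fire in parallel. Our results are about termination in all fair orders, and make no claim about this particular sequence.

\begin{example}
Consider the ABox $\{A(a),R(a,b),R(b,a),\Open(a),\Open(b)\}$ and the axioms
\[
A\sqsubseteq\exists R.A,\qquad A\sqsubseteq\exists V.O,\qquad \exists V.O\sqsubseteq\Open,\qquad \top\sqsubseteq{\leq}1\,R.\Open .
\]
The first axiom creates a child $u_1$ of $a$ and a child $u_2$ of $u_1$. If the second axiom now fires at $u_1$, then $u_1$ is merged with $b$, and $u_2$ becomes a fresh child of $[b]$. Next we create a child $u_3$ of $u_2$, cause $u_2$ to be merged with $a$, and so on. This is an infinite prioritized chase sequence in which a fresh null travels between $a$ and $b$. A similar effect is known from tableau algorithms \cite{BS01}.
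\end{example}

\section{Marking Automata}\label{sec:automata}

A marking automaton walks on a tape with positions $0,1,2,\dots$, which it can extend to the right. It writes marks and never erases them.

\begin{definition}\label{def:aut}
A \emph{marking automaton} has finite sets of \emph{marks} (including $D$ and $X$), \emph{states} (including the initial state $\iota$) and \emph{instructions}. A state $q$ has a \emph{direction} $\delta(q)\in\{+1,-1\}$ and \emph{writes} a set $w(q)$ of marks. An instruction $e$ has a \emph{source} state, a \emph{target} state and a \emph{test} $(P_e,F_e)$, where $P_e$ is a set of \emph{required} marks and $F_e$ is one \emph{forbidden} mark. It is either a \emph{move}, a \emph{growing} or an \emph{accepting} instruction. We assume the following.
\begin{enumerate}
\item The mark $D$ is never written and never required.
\item A growing instruction forbids $X$, its source has direction $+1$, and its target has direction $-1$. All instructions of this target are moves into states that write $X$.
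\item Accepting instructions have the target $\iota$.
\end{enumerate}
\end{definition}

An instruction that forbids $D$ is a \emph{$D$-instruction}. For the automaton, forbidding $D$ has no effect. The chase will use $D$ to stop it. The chase will also be able to make the automaton skip positions, at the price of destroying them. The next definition describes this behavior.

\begin{definition}\label{def:trace}
A \emph{trace} is a finite or infinite sequence $(e_1,p_1),(e_2,p_2),\dots$ of instructions and positions that satisfies the following conditions, where $s_k$ is the source of $e_k$. Conditions on step $k+1$ apply if that step exists.
\begin{enumerate}
\item[(T1)] We have $s_1=\iota$ and $p_1=0$, and $s_{k+1}$ is the target of $e_k$. Only a last instruction may be accepting, and then the trace is \emph{accepting}.
\item[(T2)] We have $P_{e_k}\subseteq m_k$ and $F_{e_k}\notin m_k$, where $m_k=\bigcup\{w(s_j)\mid j\leq k,\ p_j=p_k\}$.
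\item[(T3)] If $e_k$ is growing, then $p_{k+1}=p_k+1$.
\item[(T4)] If $e_k$ is a move, then $p_{k+1}\in\{p_1,\dots,p_k\}$ and $\delta(s_k)(p_{k+1}-p_k)\geq1$. If this number exceeds $1$, the step is a \emph{slip}. In that case $p_k$ and all positions strictly between $p_k$ and $p_{k+1}$ are \emph{lost}: they do not occur after step $k$.
\end{enumerate}
A \emph{run} is a trace without slips.
\end{definition}

\begin{lemma}\label{lem:last}
If $X\notin m_k$, then $p_k$ is the largest of $p_1,\dots,p_k$.
\end{lemma}
\begin{proof}
Otherwise the position $p_k+1$ was first reached by a growing step $l$ with $p_l=p_k$, and $l+2\leq k$. Step $l+1$ is a move to the left into a state that writes $X$. If $p_{l+2}=p_k$, then $X\in m_k$. If $p_{l+2}<p_k$, then $p_k$ is lost. Both are impossible. \qed
\end{proof}

\begin{figure}[t]
\centering
$\begin{array}{l@{\quad}l@{\quad}c@{\quad}c@{\quad}l}
\text{Block}&\text{State}&\delta&w&\text{Instructions (test $\to$ target)}\\\hline
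\mathit{start}(p)&\iota&+1&\emptyset&(\emptyset,X)\to\rho\ \text{ (growing)}\\
&\rho&-1&\{L,Y\}&\eta\to\rgt p\\\hline
\mathit{home}(p)&\lft p&-1&\emptyset&(\emptyset,D)\to\lft p;\quad \eta\to\rgt p\\
&\rgt p&+1&\{X\}&(\emptyset,D)\to p\\\hline
\mathit{inc}_F(p)&a_1&+1&\emptyset&(\{F\},D)\to a_1;\quad(\emptyset,F)\to a_2\ \text{ (growing if $F=X$)}\\
&a_2&-1&\emptyset&(\emptyset,D)\to a_3\\
&a_3&-1&\{F\}&(\emptyset,D)\to\lft p;\quad\eta\to\rgt p\\\hline
\mathit{zero}_i(p,p')&b&+1&\emptyset&(\{J_i\},D)\to b;\quad(\emptyset,I_i)\to\lft p;\quad(\{I_i\},J_i)\to\lft{p'}\\\hline
\mathit{or}(p,p')&c&+1&\emptyset&(\emptyset,D)\to\lft p;\quad(\emptyset,D)\to\lft{p'}\\\hline
\mathit{audit}(p)&v_1&+1&\emptyset&(\{Y\},Y')\to v_2\\
&v_2&-1&\{Y\}&(\emptyset,D)\to v_3\\
&v_3&+1&\{Y'\}&(\emptyset,D)\to p
\end{array}$
\caption{Building blocks with continuation states $p,p'$. A block is entered at its first state. Instructions are moves unless stated otherwise, and the test $\eta$ is a parameter.}\label{fig:blocks}
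\end{figure}

We compile a two-counter machine $\M$ into copies of the blocks in Figure~\ref{fig:blocks}. The marks are $D,X,L,Y,Y',I_1,J_1,I_2,J_2$, where $I_i$ and $J_i$ record the increments and decrements of counter $i$. The block $\mathit{start}$ leads to the code of the initial location. The code of each location begins with $\mathit{inc}_X$. It continues with $\mathit{inc}_{I_i}$ for an increment, and with $\mathit{or}$ for a choice. For a test it continues with $\mathit{zero}_i$, followed by $\mathit{inc}_{J_i}$ on the second exit. We complete the construction in two ways.
\begin{itemize}
\item In the automaton $\HM$ we put $\eta=(\{L\},D)$. A halting location continues with a block $\mathit{audit}(v_1)$, which loops back to its own first state. This state also has an accepting instruction with the test $(\{Y\},X)$.
\item In the automaton $\RM$ we put $\eta=(\{Y\},Y')$. A halting location leads to a state without instructions. The code of the distinguished location is preceded by $\mathit{inc}_X$, $\mathit{inc}_{I_1}$, $\mathit{inc}_{I_2}$, $\mathit{inc}_{J_1}$, $\mathit{inc}_{J_2}$ and $\mathit{audit}$.
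\end{itemize}

The \emph{cursor} is at $r$ if $Y$ has been written exactly on $1,\dots,r$ and $Y'$ exactly on $1,\dots,r-1$. The state $\rho$ puts the cursor at $1$. A \emph{round} is a passage through the three moves of $\mathit{audit}$.

\begin{lemma}\label{lem:audit}
Suppose that a round of a trace begins with the cursor at $r$. Suppose also that afterwards, before $Y$ is written again, the trace passes the test $(\{Y\},Y')$ or the test $(\{Y\},X)$. Then the three steps of the round are at the positions $r,r+1,r$, and the cursor is then at $r+1$.
\end{lemma}
\begin{proof}
By its test, the first step is at $r$. Let $j>r$ and $j'<j$ be the next two positions, and let $j''$ be the position of the later test. For the first kind of test, $j''\in\{r,j\}\setminus\{j'\}$. For the second kind, $j''=j$ by Lemma~\ref{lem:last}.

Assume $j''=r$. Then the first move does not lose $r$, so $j=r+1$. Since $j'\neq r$, the second move loses $r$, a contradiction. Hence $j''=j$. So the second move does not lose $j$, which gives $j'=j-1$. So the first move does not lose $j-1$, which gives $j=r+1$. \qed
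\end{proof}

\begin{lemma}\label{lem:machines}
Let $\M$ be a two-counter machine.
\begin{enumerate}
\item[(a)] Let $\M$ be deterministic. If $\M$ halts, then $\HM$ has an accepting run. Otherwise, $\HM$ has no accepting trace.
\item[(b)] Every recurring computation of $\M$ is simulated by a run of $\RM$ that visits each position finitely often. Conversely, if an infinite trace of $\RM$ executes only finitely many $D$-instructions at each position, then it is a run that simulates a recurring computation.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe runs. Let $|F|$ be the number of positive positions that carry $F$. Whenever a run begins the code of a location, it is at the cursor $r$ and the following holds. Each $F\in\{X,I_i,J_i\}$ occupies the positive positions $1,\dots,|F|$, the largest position is $|X|+1$, counter $i$ has the value $|I_i|-|J_i|$, and
\[r-1\leq|J_i|\leq|I_i|\leq|X|.\]
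Indeed, $\mathit{inc}_F$ walks to $|F|+2$, writes $F$ on $|F|+1$, and returns to $r$ by way of $r-1$. The block $\mathit{zero}_i$ stops at $|J_i|+1$ and checks whether $I_i$ is present there. The preceding $\mathit{inc}_X$ ensures that all positions needed exist. The extra blocks of $\RM$ keep the counter values and the inequalities. The only choice not made by $\M$ is to pass the cursor and be in a state $\lft p$ to the left of it. From there $\eta$ can never succeed, so every such trace is finite and not accepting.

(a) If $\M$ halts, the simulating run moves the cursor to the largest position and accepts. Conversely, consider an accepting trace. By Lemmas~\ref{lem:last} and~\ref{lem:audit}, its final loop visits every positive position. A slip loses two adjacent positions, one of which is positive. So there is no slip before the final loop, and $\M$ halts.

(b) A run that simulates a recurring computation stays at positions $\geq r-1$, and $r$ tends to infinity. Now consider a trace as in the statement. Each self-loop moves in one direction over existing positions, so the trace passes $\eta$ infinitely often, and at least once between any two rounds. Hence Lemma~\ref{lem:audit} applies to all rounds. Each test $\eta$ is passed at the cursor $r$ and is followed by a $D$-instruction to the left of $r$. Thus $r$ is unbounded. So there are infinitely many rounds, and each position at or beyond the current cursor is visited by a later round.

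Consider a first slip. It is not one of the first two moves of a round, so the cursor is at some $r$ at that time. The trace is a run up to this point. Hence the slip starts at a position $\geq r$, or starts at $r-1$ and goes to the right. In both cases it loses a position $\geq r$, a contradiction. So the trace is a run, and it visits the distinguished location once for each round. \qed
\end{proof}

\section{Simulating Automata with the Chase}\label{sec:tbox}

\subsection{The TBox}

\begin{definition}
For a marking automaton $\mathfrak A$, the TBox $\T(\mathfrak A)$ consists of the axioms in Figure~\ref{fig:tbox}. Marks are used as concept names.
\end{definition}

\begin{figure}[t]
\begin{gather}
G\sqsubseteq\exists S_e.Z' \tag{1}\\
Z'\sqsubseteq\exists U.Z \tag{2}\\
U\sqsubseteq R,\quad U\sqsubseteq R^-\qquad\text{for }R\in\{U,R_q,K_e,S_e\}\tag{3}\\
Z'\sqsubseteq Z,\qquad Z\sqsubseteq O,\qquad Z\sqsubseteq F\tag{4}\\
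Z\sqcap\exists U.Z\sqsubseteq Z',\qquad Z\sqcap\textstyle\bigsqcap_e\exists S_e.Z'\sqsubseteq G\tag{5}\\
Z\sqcap\textstyle\bigsqcap\mathcal E\sqsubseteq\Full,\quad \Full\sqcap\exists U.\Full\sqsubseteq\Sink,\quad\bigsqcap_e\exists S_e.\Sink\sqsubseteq\Ready\tag{6}\\
\Blk\sqcap\Ready\sqsubseteq F,\qquad\New_q\sqcap\Ready\sqsubseteq\Cell\sqcap\Go_q\tag{7}\\[1.5ex]
\Go_q\sqsubseteq\exists R_q.O\tag{8}\\
\Go_q\sqsubseteq\forall R_q.\At_q,\qquad\Go_q\sqcap\Cell\sqsubseteq F\quad\text{for }F\in w(q)\tag{9}\\
R_q\sqsubseteq T_e^-,\quad K_e\sqsubseteq T_e,\quad T_e\sqsubseteq N^{-\delta(q)},\quad S_e\sqsubseteq N^{\delta(q)}\text{ unless $e$ is accepting}\tag{10}\\
\At_q\sqsubseteq\exists K_e.\Blk\tag{11}\\
\Cell\sqcap\textstyle\bigsqcap(w(q)\cup P_e)\sqsubseteq H_e,\qquad\At_q\sqcap\exists T_e.H_e\sqcap\bigsqcap_{e'}\exists T_{e'}.F_{e'}\sqsubseteq\Act_e\tag{12}\\
\Act_e\sqsubseteq\exists T_e.F_e\tag{13}\\
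F_e\sqcap\exists T_e^-.\Act_e\sqsubseteq\Ok_e\tag{14}\\
\Ok_e\sqsubseteq\exists S_e.O\ \text{ if $e$ is a move},\qquad\Ok_e\sqsubseteq\exists S_e.\New_{q'}\ \text{ otherwise}\tag{15}\\
\Ok_e\sqsubseteq\forall S_e.\Go_{q'}\ \text{ if $e$ is a move}\tag{16}\\[1.5ex]
\At_q\sqsubseteq\exists V.O,\qquad\Go_q\sqsubseteq\exists V.O,\qquad\exists V.O\sqsubseteq\Open\tag{17}\\
H_e\sqsubseteq\exists W.O,\qquad\exists W.O\sqsubseteq D\tag{18}\\
\top\sqsubseteq{\leq}1\,N.\Open,\qquad\top\sqsubseteq{\leq}1\,N^-.\Open\tag{19}
\end{gather}
\caption{The TBox $\T(\mathfrak A)$. Here $q$ ranges over states, $e$ over instructions, $F$ over marks, and $G$ over $\Blk$ and all $\New_q$. In (10)--(16), $e$ has source $q$ and target $q'$, and $e'$ ranges over the other instructions with source $q$. We write $N^{+1}=N$ and $N^{-1}=N^-$. The set $\mathcal E$ contains the right-hand sides of (1), (2), (8), (11), (13) and (15).}\label{fig:tbox}
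\end{figure}

We name nulls after the axiom that creates them. The table also lists the roles that the role inclusions put on the \emph{edge} from the parent to the null.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
Null&Created by&Roles on the edge\\\hline
\emph{$q$-walker}&(8)&$R_q$, $N^{\delta(q)}$, $T_e^-$ for each $e$ with source $q$\\
\emph{$e$-witness}&(13)&$T_e$, $N^{-\delta(q)}$\\
\emph{copy}&(15), $e$ a move&$S_e$, $N^{\delta(q)}$\\
\emph{cell}&(15), $e$ not a move&$S_e$, and $N$ if $e$ is growing\\
\emph{blocker}&(11)&$K_e$, $T_e$, $N^{-\delta(q)}$\\
\emph{sink null}&(1)&$S_e$, and $N^{\delta(q)}$ unless $e$ is accepting\\
\emph{sink null}&(2)&all of $U,R_q,K_e,T_e,S_e,N$ and their inverses\\
\emph{timer}&(17), (18)&$V$ or $W$
\end{tabular}
\end{center}
(If $q$ has no instructions, the edge to a $q$-walker has only $R_q$.) Since role inclusions have a single premise, every role fact stems from one of these edges or from the ABox. A \emph{$q$-carrier} is a copy or cell created for an instruction with target $q$.

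Intuitively, the cells form the tape, and the head is a fresh walker attached to a cell. This cell is a $T_e$-successor of the walker. So (12) checks the required marks, and (13) can fire only if the cell lacks the forbidden mark. By (12), all competing instructions must have been blocked first, which is what blockers are for. The witness creates a carrier, and the carrier creates the next walker. Then (17) and (19) merge the old walker and the carrier into the next position of the tape.

A cell or blocker that blocks (13) may receive $\Ok_e$ just as a witness does. To stop it from starting a second head, it must first attach \emph{sinks} to itself, which satisfy (15) and everything that follows from it. Finally, (18) ensures that every cell in use is eventually marked with $D$.

\subsection{Derivations from Arbitrary ABoxes}

In this subsection we fix a derivation of $\T(\mathfrak A)$ from an arbitrary ABox. The \emph{control names} are $\Cell$, $\Go_q$, $\At_q$, $H_e$, $\Act_e$, $\Ok_e$ and $\Open$.

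A \emph{host} is a cell or a blocker. It is \emph{ready} if its class carries $\Ready$. The \emph{sink} of a host $x$ for an instruction $e$ consists of the null $d$ created by (1) at $[x]$ and the null $d'$ created by (2) at $[d]$. The sink is \emph{complete} if both nulls exist and, for every $\exists R.B\in\mathcal E$, both satisfy $\exists R.B$ and carry $B$.

\begin{lemma}\label{lem:host}
Let $x$ be a host.
\begin{enumerate}
\item[(a)] Until a sink of $x$ is complete, its nulls are not merged and carry neither $\Sink$ nor a control name.
\item[(b)] Until $x$ is ready, it is not merged and carries no mark and no control name.
\item[(c)] Once $x$ is ready, it has a complete sink for every instruction. In particular, (1) and (15) are blocked at $[x]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the length of the derivation. A class without individuals is merged only if it carries the control name $\Open$. An unmerged null can obtain its first control name in just two ways. It can use (7). Or it can receive the name from a neighbor that has a control name: along $R_q$ by (9), along $S_e$ for a move $e$ by (16), or along $T_e$ by (14). The last option also needs a mark on the null itself.

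(a) The only edge that joins an incomplete sink $\{d,d'\}$ to the rest of the instance comes from $x$. By (c) and (b), $x$ has no control name. So the first control name in the sink would come from (7), which needs $\Ready$ and hence $\Sink$ at $d$ or $d'$. In turn, $\Sink$ needs $\Full$ at both nulls. For the roles in $\mathcal E$, each of them is the only successor of the other. So $\Full$ at both means that the sink is complete.

(b) No $R_q$, and no $S_e$ for a move $e$, leads into $x$. The null $x$ does not carry $Z$, and (9) and (18) yield marks only where a control name is present. Hence the first mark or control name of $x$ comes from (7).

(c) When $x$ becomes ready, its only $S_e$-successor is the class of the first null of its sink for $e$. This class carries $\Sink$, so (a) applies. \qed
\end{proof}

A term is \emph{wild} if it is an individual, or a sink null that is not in the sink of a host. A class is \emph{wild} if it contains a wild term. It is \emph{plain} if it contains no individual and no sink null. We assume nothing about the facts at wild classes.

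\begin{lemma}\label{lem:wild}
There are finitely many wild terms, and finitely many firings at wild classes.
\end{lemma}
\begin{proof}
At a class without individuals, (5) derives $G$ only if (1) is blocked there, and $Z'$ only if (2) is blocked there. So (1) fires only at classes that contain a host or an individual. Likewise, (2) fires only at classes that contain a null created by (1) or an individual. Each axiom fires at most once for each term, and both claims follow. \qed
\end{proof}

\begin{lemma}\label{lem:origin}
Witnesses, blockers and timers are never merged. Moreover, the following holds for every plain class $C$.
\begin{enumerate}
\item[(a)] If $C$ carries $\Go_q$, $\At_q$ or $\Cell$, then it contains a $q$-carrier, a $q$-walker or a ready cell, respectively.
\item[(b)] Suppose that $C$ carries a mark $F$ and contains no witness or blocker. Then $C$ carries $\Cell$. Furthermore, either $C$ carries some $\Go_q$ with $F\in w(q)$, or $F=D$ and $C$ has a $W$-successor.
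\end{enumerate}
\end{lemma}
\begin{proof}
A plain class does not carry $Z$, so it has $\Blk$ or $\New_q$ only as the filler of one of its nulls. By the table, an $R_q$-edge into a plain class ends in a $q$-walker, and an $S_e$-edge ends in a carrier created for $e$. Now (a) follows from (7), (9) and (16), and (b) follows from (7), (9), (12) and (18). By (a), an unmerged witness, blocker or timer carries no $\Go_q$ and no $\At_q$. Hence it never obtains $\Open$. \qed
\end{proof}

We now group the walkers, witnesses and carriers into sequences. Suppose that (8), (13) or (15) fires at a class $C$ that is not wild. Then $C$ is plain, because incomplete sinks have no control names and these axioms are blocked in complete sinks. We choose a \emph{predecessor} in $C$ for the new null.
\begin{itemize}
\item For (8), we choose a $q$-carrier. Afterwards, (8) for $q$ is blocked at $C$.
\item For (13), we choose a $q$-walker, where $q$ is the source of $e$. Afterwards, by (12), axiom (13) is blocked at $C$ for \emph{every} instruction with source $q$.
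\item For (15), note that $C$ carries the mark $F_e$. By Lemma~\ref{lem:host}, $C$ contains no host. By Lemma~\ref{lem:origin}, it therefore consists of a witness, and this is an $e$-witness by (14). We choose this witness. Afterwards, (15) is blocked at $C$.
\end{itemize}
No null is chosen twice. So the predecessor relation partitions the walkers, witnesses and carriers into linear sequences, which we call \emph{threads}. In a thread, a $q$-carrier is followed by a $q$-walker, then by a witness for an instruction with source $q$, and then by a carrier for the target of this instruction. Thus each thread follows a path through $\mathfrak A$.

\begin{lemma}\label{lem:threads}
There are finitely many threads. If the derivation is infinite, then one of them is infinite.
\end{lemma}
\begin{proof}
The first null of a thread is created at a wild class, so Lemma~\ref{lem:wild} gives the first claim. Suppose that all threads are finite. Blockers are created only at wild classes and at classes with a walker. So there are finitely many hosts, and hence finitely many sink nulls. No axiom fires at a timer, so there are also finitely many timers. \qed
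\end{proof}

When (13) fires at a plain class, this class has a $T_e$-successor $C'$ that carries $H_e$. We say that the firing \emph{reads} $C'$.

\begin{lemma}\label{lem:read}
A class that is read for an instruction $e$ does not carry $F_e$. It is either wild, or it is plain, contains a cell and carries all marks in $w(q)\cup P_e$, where $q$ is the source of $e$. In a chase sequence, the class of any fixed term is read only finitely often for $D$-instructions.
\end{lemma}
\begin{proof}
If the class carried $F_e$, it would block (13). Complete sinks carry $F_e$, and incomplete sinks do not carry $H_e$. So the class is wild or plain, and (12) and Lemma~\ref{lem:origin} give the second claim. Once a class has been read, fairness and (18) ensure that it eventually carries $D$. \qed
\end{proof}

\subsection{Clean Derivations}

A derivation is \emph{clean} if it starts from the ABox $\{\New_\iota(a)\}$. This is exactly the situation of a newly created cell, except that there is no parent. So we regard $a$ as a cell and an $\iota$-carrier rather than as an individual. The preceding lemmas then hold with no wild terms and with a single thread
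\[z_0=a,\ y_1,\ n_1,\ z_1,\ y_2,\ n_2,\ z_2,\ \dots\]
of carriers $z_k$, walkers $y_k$ and witnesses $n_k$. Let $e_k$ be the instruction of $n_k$, and let $t_k$ be the time at which $n_k$ is created. Let $h_0=a,h_1,h_2,\dots$ be the cells in order of creation.

\begin{lemma}\label{lem:sound}
Consider the thread of a clean derivation, up to and including the first witness of an accepting instruction if there is one. The class read at time $t_k$ contains exactly one cell $h_{p_k}$, and $(e_1,p_1),(e_2,p_2),\dots$ is a trace.
\end{lemma}
\begin{proof}
\emph{The class read is $[z_{k-1}]$.} Let $q$ be the source of $e_k$. At time $t_k$, the plain class $[y_k]$ contains no other $q$-walker, since (13) is blocked for $e_k$ at the classes of all earlier $q$-walkers. So its $T_{e_k}$-successors are $[z_{k-1}]$ and possibly witnesses or blockers. By Lemmas~\ref{lem:origin} and~\ref{lem:read}, the class read is $[z_{k-1}]$. It is plain and contains a cell.

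\emph{Directed walks.} The classes and the edges between them form an undirected tree. Indeed, a firing adds a leaf, and a merge identifies two neighbors of one vertex, together with their edges to that vertex. Write $C\to C'$ if $N(C,C')$ follows from the present facts by the role inclusions.

No plain class $C$ has a neighbor $C'$ with $C\to C'\to C$. To see this, note that a new edge has both directions only if it joins two sink nulls. The two edges identified by a merge share a direction. If the resulting edge has a plain end, then so did both of them, and by induction neither had the opposite direction.

A walk in a tree that leaves a vertex can first return to it only along the edge by which it left. We conclude:
\begin{quote}
($*$) A directed walk $C_0\to\dots\to C_m$ visits each plain class at most once. If $C_i$ is plain and $0<i<m$, then $C_i$ separates $C_0$ from $C_m$.
\end{quote}

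\emph{Forced merges.} The classes $[y_l]$ and $[z_l]$ are neighbors of the singleton $\{n_l\}$. If $z_i\sim z_j$ for some $i<l\leq j$, then the parts $z_i,\dots,y_l$ and $z_l,\dots,z_j$ of the thread connect these neighbors without passing through $n_l$. Hence:
\begin{quote}
($**$) If $z_i\sim z_j$ and $i<l\leq j$, then $y_l\sim z_l$.
\end{quote}
If $e_l$ is a move, then at time $t_{l+1}$ the class $[z_l]$ contains an earlier cell, so $y_l\sim z_l$. If $e_l$ is growing, then $e_{l+1}$ is a move. At time $t_{l+2}$ the class $[z_{l+1}]=[y_{l+1}]$ contains a cell. This cell is not $z_l$, whose class is adjacent. So it is an earlier one, and again $y_l\sim z_l$.

\emph{The induction.} We prove the lemma by induction on $k$, together with the claim that each $h_{i+1}$ is created by a growing step at position $i$. Condition (T1) is clear, and at time $t_1$ the only cell is $h_0$. Assume that the first $k$ steps form a trace, and consider time $t_{k+1}$. For each growing step $l<k$ we have $[h_{p_l}]=[z_{l-1}]\to[y_l]=[z_l]$. So the cells that existed at time $t_k$ lie on a directed walk
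\[[h_0]\to[h_1]\to\dots\to[h_n],\qquad\text{where }\{0,\dots,n\}=\{p_1,\dots,p_k\}.\]

Suppose that $e_k$ is growing. Then $p_k=n$ by Lemma~\ref{lem:last}, and $z_k=h_{n+1}$. If the plain class $[z_k]$ contained another cell, then by ($**$) the walk would extend to $[z_k]$ and visit it twice, against ($*$). So $p_{k+1}=n+1$, which is (T3).

Suppose that $e_k$ is a move. By ($*$), the plain class $[z_k]=[y_k]$ contains exactly one cell $h_j$. Let $i=p_k$ and assume that the move goes to the right, so that $[h_i]\to[h_j]$. The other direction is symmetric. If $j\leq i$, there is a directed walk from $[h_j]$ back to itself, against ($*$). So $j>i$. Now let $j>i+1$. No $[h_l]$ with $i<l<j$ is plain, since it would separate the adjacent classes $[h_i]$ and $[h_j]$. The class $[h_i]$ is not plain either. Otherwise the walk $[h_i]\to\dots\to[h_j]$ would visit each of its ends only once. As it must use the tree edge between them, it would have length one. A class that is not plain never becomes plain, and so is never read again. This proves (T4).

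It remains to check (T2), for any step $k$. Let $C$ be the class read at time $t_k$. By Lemma~\ref{lem:read}, applied to all steps $j\leq k$ with $p_j=p_k$, the class $C$ carries all marks in $m_k$. Hence $F_{e_k}\notin m_k$. Conversely, let $F\in P_{e_k}$. Then $C$ carries $F$ and $F\neq D$. By Lemma~\ref{lem:origin}, $C$ contains a carrier $z_{j-1}$ with $j\leq k$ and $F\in w(s_j)$. Since $z_{j-1}\sim h_{p_j}$ and $C$ contains only one cell, $p_j=p_k$. Hence $F\in m_k$. \qed
\end{proof}

We turn to the converse and fix a run $(e_1,p_1),(e_2,p_2),\dots$. Before step $k$, an existing cell $h_i$ is \emph{protected} if $i\geq\min_{l\geq k}p_l$.

\begin{definition}\label{def:set}
A finite clean derivation is \emph{set for step $k$} if its last instance is closed under the Datalog axioms and the following holds.
\begin{enumerate}
\item Its thread has followed $e_1,\dots,e_{k-1}$ and ends with the walker $y_k$. This walker is unmerged and has no children.
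\item The class of each protected cell $h_i$ is plain, carries $\Open$ and has no $W$-successor. Its carriers are the $z_{j-1}$ with $j\leq k$ and $p_j=i$.
\item We have $N([h_i],[h_{i+1}])$ whenever both cells are protected.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:step}
Some Datalog-first derivation is set for step $1$. A derivation that is set for step $k$ has a finite Datalog-first extension that creates a cell with $\New_\iota$ if $e_k$ is accepting, and that is set for step $k+1$ if that step exists. The extension merges only $y_k$ and $z_k$ into the class of $h_{p_{k+1}}$.
\end{lemma}
\begin{proof}
We close under the Datalog axioms after every step. To \emph{prepare} a new host, we fire (1) at it for every instruction and (2) at each resulting null. By (3)--(6), the host is then ready. For step $1$, we prepare $a$ and fire (8) and (17) at it.

Now let the derivation be set for step $k$, and put $e=e_k$. By Lemma~\ref{lem:origin} and (9), the marks of $[h_{p_k}]$ are exactly those in $m_k$. So this class carries $H_e$ but not $F_e$. We proceed as follows.
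\begin{enumerate}
\item For every other instruction with the same source, fire (11) at $y_k$ and prepare the blocker. Now $y_k$ carries $\Act_e$, and its only $T_e$-successor is $[h_{p_k}]$.
\item Fire (13) at $y_k$ to create $n_k$, and (15) at $n_k$ to create $z_k$. If $e$ is accepting, stop.
\item Prepare $z_k$ if it is a cell. Fire (8) at $z_k$ to create $y_{k+1}$.
\item Fire (17) at $y_k$. If $e$ is a move, merge $y_k$ with $h_{p_{k+1}}$ by applying (19) at $[h_{p_k}]$.
\item Fire (17) at $z_k$, and merge $z_k$ with $y_k$ by applying (19) at $n_k$.
\end{enumerate}
Apart from (13), each of these axioms fires at an unmerged null that has no successor for the role in question, so none is blocked. The result satisfies Definition~\ref{def:set} for $k+1$. \qed
\end{proof}

\begin{lemma}\label{lem:prio}
A derivation that consists only of the steps in the proof of Lemma~\ref{lem:step} is prioritized.
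\end{lemma}
\begin{proof}
Give $h_i$ the position $i$. Give $y_k$ the position $p_k+\delta(s_k)$, and likewise $z_k$ if it is a copy. Give $n_k$ and the blockers of $y_k$ the position $p_k$. Between these terms, $N$ always leads from a position to the next one. Sink nulls and timers never obtain $\Open$ in this derivation, so a sink null has at most one neighbor with $\Open$. Hence (19) applies only to two classes with $\Open$ at the same position. Such pairs arise only in items 4 and 5, where they are merged before the next firing. \qed
\end{proof}

\section{Undecidability of Termination}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\M$ be a deterministic two-counter machine and let $\T=\T(\HM)$.
\begin{enumerate}
\item[(a)] If $\M$ halts, then $\T$ has an infinite chase sequence from $\{\New_\iota(a)\}$ that is prioritized and Datalog-first.
\item[(b)] If $\M$ does not halt, then every chase sequence of $\T$ from every ABox is finite.
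\end{enumerate}
\end{theorem}
\begin{proof}
Consider a cell $s$ that is created for an accepting instruction $e$ in some derivation. The \emph{world} of $s$ is the least set of terms that contains $s$ and every null created at a class that meets the set. The only edge that leaves the world is the one from the parent of $s$. It has the role $S_e$ but not $N$ or $N^-$. So no merge crosses the boundary of the world, and no axiom passes a concept name into it. The steps inside the world therefore form a clean derivation.

(a) By Lemma~\ref{lem:machines}, $\HM$ has an accepting run. We build the sequence in stages. Each stage begins with a cell that carries only $\New_\iota$ and has no children; at first this is $a$. We follow the run in the world of this cell, using Lemmas~\ref{lem:step} and~\ref{lem:prio}, until a new such cell $s$ is created. Then we go through the finitely many matches of existential axioms that are present at this moment, other than those at $s$. We fire each one that is not blocked, and close under Datalog steps and merges after each firing. This leaves $s$ untouched, and the next stage starts from it. The resulting derivation is infinite, fair, prioritized and Datalog-first.

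(b) Take any chase sequence. By Lemmas~\ref{lem:machines} and~\ref{lem:sound}, a clean derivation creates no witness for an accepting instruction. After such a witness, a thread can continue only in the world of the new cell. So every thread executes at most one accepting instruction, and hence contains at most two $\rho$-carriers. By Lemma~\ref{lem:threads}, there are finitely many $\rho$-carriers in total.

By Lemma~\ref{lem:wild}, we may ignore firings at wild classes. The test $\eta=(\{L\},D)$ requires $L$, which only $\rho$ writes. By Lemmas~\ref{lem:origin} and~\ref{lem:read}, every class read for this test contains a wild term or a $\rho$-carrier. There are finitely many such terms, so by Lemma~\ref{lem:read} the test is passed finitely often. Every path through $\HM$ passes $\eta$ between any two growing instructions. Hence there are finitely many cells.

Every class that is read contains a wild term or a cell. By Lemma~\ref{lem:read} again, only finitely many $D$-instructions are executed. On every path through $\HM$, one of any three consecutive instructions is a $D$-instruction. So all threads are finite, and the sequence is finite by Lemma~\ref{lem:threads}. \qed
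\end{proof}

The non-halting machines are not recursively enumerable. Theorem~\ref{thm:main} therefore has the following two consequences.

\begin{corollary}\label{cor:und}
The set of \halchiq TBoxes whose chase sequences are finite on all ABoxes is not recursively enumerable. The same holds if only Datalog-first sequences or only prioritized sequences are considered, and in each case also if the ABox is fixed to be $\{\New_\iota(a)\}$.
\end{corollary}

\begin{corollary}
Let $\mathcal C$ be a recursively enumerable set of TBoxes whose prioritized chase sequences are finite on all ABoxes. Then some \halchiq TBox outside $\mathcal C$ has only finite chase sequences on all ABoxes.
\end{corollary}

If merges can be postponed, then the old part of the tape can be given up while the computation continues on the rest. This leads to the highest possible degree of undecidability.

\begin{theorem}\label{thm:pi}
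There is a fixed \halchiq TBox $\T$ such that the set of ABoxes from which all chase sequences of $\T$ are finite is $\Pi^1_1$-complete. The same holds for Datalog-first sequences.
\end{theorem}
\begin{proof}
Being an infinite (Datalog-first) chase sequence is an arithmetical property of a sequence of steps. This gives the upper bound.

Let $\M$ be the machine that increments its first counter a freely chosen number of times and then behaves like the machine $\mathcal U$ of Section~\ref{sec:prelim}. Put $\T=\T(\RM)$. Given $n$, use Lemma~\ref{lem:step} to follow the run of $\RM$ until it enters the code of $\mathcal U$ with counters $(n,0)$. Here we treat all cells as protected, so that the derivation is set for the next step of every continuation of the run. Let $\A_n$ be the resulting instance, with its classes taken as individuals. It is computable from $n$. The chase sequences from $\A_n$ are exactly the fair continuations of this clean derivation.

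Suppose that one of them is infinite. By Lemma~\ref{lem:threads}, its thread is infinite. By Lemmas~\ref{lem:sound} and~\ref{lem:read}, the thread yields an infinite trace with finitely many $D$-instructions at each position. By Lemma~\ref{lem:machines}(b), this trace simulates a recurring computation of $\M$. It extends the run used for $\A_n$, so $\mathcal U$ has a recurring computation from $(n,0)$.

Conversely, such a computation gives a run that extends the one used for $\A_n$ and visits each position finitely often. We follow this run with Lemma~\ref{lem:step}. Call a class protected if it contains a protected cell or the current walker. After each step of the run, we go through the finitely many current matches that involve no protected class. We apply each one whose head is not satisfied, and close under the Datalog axioms every time. No protected class is merged or receives a child, so the derivation remains set for the next step.

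Every cell is protected only for a finite time, and every walker is merged into the class of a cell. A term whose class has ceased to be protected never enters a protected class again. So every match eventually involves no protected class and is then dealt with. We obtain an infinite Datalog-first chase sequence from $\A_n$. \qed
\end{proof}

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:pi} and Corollary~\ref{cor:und} also hold for sets of guarded existential rules with unary and binary predicates and at most two head atoms, together with two unary keys.
\end{corollary}
\begin{proof}
All axioms other than (19) are such rules. Replace (19) by the guarded rules $N(x,y)\wedge\Open(y)\to N_1(x,y)$ and $N(y,x)\wedge\Open(y)\to N_2(x,y)$ and by the keys $N_i(x,y)\wedge N_i(x,z)\to y\approx z$ for $i=1,2$. A fact $N_i(C,C')$ either stems from the ABox, and then both classes are wild, or it implies the corresponding premises of (19). Conversely, every merge allowed by (19) is possible after closing under the Datalog rules. The proofs use nothing else about (19). \qed
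\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have shown that termination of the restricted chase under all fair orders is undecidable for \halchiq, and hence for \hsriq. Giving priority to Datalog and equality axioms does not change this. For this notion of termination, incompleteness is therefore unavoidable for decidable acyclicity conditions, even for infinite effective hierarchies of them. Query answering is unaffected because all chase sequences produce homomorphically equivalent models. The simulated computation depends on the order in which facts appear, which no query can observe.

Three questions remain open. First, Theorem~\ref{thm:pi} concerns a given ABox and lets merges be postponed. We have not determined the exact degree of the problem for all ABoxes or for prioritized sequences. Second, our TBoxes use both role inclusions and qualified at-most restrictions, and we do not know whether both are needed. Third, our negative tests rely on heads with two atoms. It would be interesting to know whether the decidability result for single-head guarded rules \cite{GMP20} survives the addition of unary keys over a binary signature.

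\end{document}
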